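# The Critical Ambiguity for Fast Policy Iteration in Markov Games and Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pollatschek–Avi-Itzhak (PAI) algorithm converges on every MDP but can cycle on Markov games and robust MDPs. We ask how strong the adversary must be to break it. Suppose that the two players can change a transition distribution by at most $\tau_1\ge\tau_2$ in total variation. As our first contribution, we show that PAI can cycle, without any ties, once the discount factor $\gamma$ exceeds $1/(1+\sqrt{\tau_1\tau_2}+\tau_2)$. As our second contribution, we prove that PAI converges below this value, and we determine its exact worst-case rate. For s-rectangular $L_1$ robust MDPs, the critical ambiguity budget lies between $(1-\gamma)^2$ and $(1-\gamma)^2/\gamma^2$. The analysis also sharpens the guarantees for safeguarded variants of PAI.

## 1 Introduction

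Markov games (MGs) and robust MDPs (RMDPs) add an adversary to a Markov decision process. A fast way to solve them in practice is to improve both players' policies at once and to evaluate the pair with one linear system. This is the PAI algorithm (Pollatschek and Avi-Itzhak 1969), and it may cycle (van der Wal 1978). Badger, Huang, and Petrik (2026) show that the line search of Filar and Tolwinski (FT) does not repair it. They propose Residual Conditioned Policy Iteration (RCPI), which does.

Their experiments raise a further question. PAI cycles on their robust inventory problems, whose $L_1$ ambiguity budget is 1. With budget 0, PAI is ordinary policy iteration and cannot cycle. *How much ambiguity does it take to break policy iteration?* One might expect a budget of order $1-\gamma$, since a much smaller budget barely changes the value function. The answer is $(1-\gamma)^2$.

We make two main contributions. First, we construct models on which a very weak adversary makes PAI cycle. The failures occur from an open set of initial values and under every tie-breaking rule.

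Second, we prove a matching convergence theorem. It gives the exact worst-case rate of PAI in terms of each player's influence on the transitions, and hence the critical discount factor

$$\gamma_c=\frac{1}{1+\sqrt{\tau_1\tau_2}+\tau_2}.\tag{1}$$

Up to constants, PAI is safe exactly when the *product* $\tau_1\tau_2$ is below $(1-\gamma)^2$. The proof uses a potential function that also applies to FT and RCPI. In addition, we show that one elementwise maximum per iteration raises the critical discount factor to exactly $1/(1+\tau_2)$.

We consider only model-based algorithms with exact Bellman backups. Rewards are unrestricted throughout.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 presents the counterexamples, and Section 5 presents the convergence results. Section 6 tabulates the thresholds. Proofs are in the appendix.

## 2 Prior Work: Convergence of Joint Policy Evaluation

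Pollatschek and Avi-Itzhak (1969, Theorem 5) prove convergence when the transition probabilities vary only on the scale $1-\gamma$ across all action pairs. A standard perturbation estimate for Newton's method gives convergence for $\gamma<1/3$. Neither condition covers a long-horizon RMDP, where the agent has full control and only nature is weak. The counterexamples of van der Wal (1978) and Condon (1993) are individual small games and do not address this regime. We know of no earlier convergence guarantee or counterexample for it.

Most later work changes the algorithm. Filar and Tolwinski (1991) damp the step. Pérolat et al. (2016) note a gap in their proof, and Badger et al. (2026) refute the claim. Bertsekas (2021) guards the evaluation with stored value estimates. Winnicki and Srikant (2023) insert $m$ Bellman backups between evaluations. For exact evaluation, their condition is $\gamma^m(1+2/(1-\gamma))<1$, however weak the adversary is. Gargiani et al. (2025) study joint evaluation as one of three semismooth Newton methods for risk-averse MDPs.

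Nested methods solve the adversary's problem in an inner loop and always converge (Iyengar 2005; Ho, Petrik, and Wiesemann 2021). Recent results bound their complexity at a fixed discount factor (Asadi et al. 2026; Zhong and Ye 2026). These results do not apply to PAI.

Our examples borrow the "stay or move" chain with which Bertsekas and Tsitsiklis (1996, Section 6.2) show that approximate policy iteration amplifies errors. Their errors are injected from outside. Ours are produced by the adversary's outdated policy and regenerate themselves.

## 3 Preliminaries: MGs and Robust MDPs

### 3.1 Notation

The state set has $S$ elements, and $e_s$ is the point mass at state $s$. For a vector $f$, we write $\max f$ and $\min f$ for its extreme entries and $\operatorname{sp}(f)=\max f-\min f$. Vector inequalities are elementwise. We fix $\gamma\in(0,1)$ and put

$$h:=\gamma/(1-\gamma).$$

### 3.2 Markov Games and Robust MDPs

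In state $s$, the maximizer and the minimizer choose $\pi_s$ and $\sigma_s$ from compact convex sets. The reward $r_s(\pi_s,\sigma_s)$ and the transition distribution $p_s(\pi_s,\sigma_s)$ are affine in each argument. In an MG, both sets are simplices over finitely many actions.

In an s-rectangular RMDP (Wiesemann, Kuhn, and Rustem 2013), $\pi_s$ is a distribution over actions, and $\sigma_s$ assigns a transition distribution $p(i)$ to each action $i$. An *$L_1$ RMDP* has rewards $r(s,i)$ and the ambiguity sets

$$\Big\{p:\ \sum_i\|p(i)-\bar p(s,i)\|_1\le\xi_s\Big\}.$$

We call $\xi_s$ the *budget*. This is the model of Badger et al. (2026).

The Bellman operators are

$$\mathfrak T^{\pi,\sigma}_s v=r_s(\pi_s,\sigma_s)+\gamma\,p_s(\pi_s,\sigma_s)^{\mathsf T}v,\qquad \mathfrak T_s v=\max_{\pi_s}\min_{\sigma_s}\mathfrak T^{\pi,\sigma}_s v .$$

Their fixed points are $v^{\pi,\sigma}$ and $v^\star$. Monotonicity and discounting give

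$$\max(\mathfrak Tv-\mathfrak Tw)\le\gamma\max(v-w).\tag{2}$$

The Bellman residual is $\psi(v)=\|\mathfrak Tv-v\|_\infty$. A pair $(\pi,\sigma)$ is *greedy* at $v$ if it is a saddle point of $\mathfrak T_s^{\pi,\sigma}v$ in every state. PAI iterates

$$v^{k+1}=v^{\pi,\sigma}\quad\text{for some pair }(\pi,\sigma)\text{ greedy at }v^k .$$

An algorithm *converges* on a model if every run, from every initial value, tends to $v^\star$. It *fails robustly* if there is a nonempty open set of initial values from which every run has a residual bounded away from zero.

### 3.3 Influence

The *influence* of the maximizer is the largest value of

$$\tfrac12\|p_s(\pi_s,\sigma_s)-p_s(\pi'_s,\sigma_s)\|_1$$

over states and choices. The minimizer's influence is defined symmetrically.

Let $0\le\tau_2\le\tau_1\le1$ with $\tau_1>0$. A model is *$(\tau_1,\tau_2)$-limited* if the maximizer's influence is at most $\tau_1$ and the minimizer's is at most $\tau_2$. If the minimizer is the stronger player, we negate the rewards and exchange the players.

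MDPs and single-controller games have $\tau_2=0$. An $L_1$ RMDP with budgets at most $\xi\le1$ is $(1,\xi)$-limited. So is any RMDP whose ambiguity sets have total variation diameter at most $\xi$ for each action.

We write

$$a=h\tau_1,\qquad b=h\tau_2,\qquad \rho=\frac a{1+a},\qquad \lambda=b+\frac{\rho+\sqrt{\rho^2+4\rho b^2}}2 .\tag{3}$$

Thus $\lambda$ is the larger root of

$$\chi(z)=(z-b)(z-b-\rho)-\rho b^2 .$$

We have $\chi(b)\le0$ and $(1+a)\chi(1)=(1-b)^2-ab$. It follows that

$$\lambda<1\iff\sqrt{ab}+b<1\iff\gamma<\gamma_c .\tag{4}$$

## 4 PAI May Not Converge against a Weak Adversary

Our games share one form. In a *stay–move game* with parameters $0\le b\le a\le h$, each state $s$ has a predecessor $s^-$. The maximizer chooses *stay* or *move*, and the minimizer chooses a *target* state $t$. Staying is a self-loop whose reward does not depend on $t$. Moving has the transition distribution

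$$\Big(1-\frac ah\Big)e_s+\frac{a-b}h\,e_{s^-}+\frac bh\,e_t .$$

Such a game is $(a/h,b/h)$-limited. We specify each reward $r$ by its *normalized reward* $r/(1-\gamma)$.

**Example 4.1.** Let $b>0$, $n\ge2$, and $\theta\in[0,1)$. With the convention $q^0=1$, define

$$q=\frac{a-b}{1+a-\theta b},\qquad w_j=1-q^j\quad(0\le j<n),\qquad c=1-\theta b+bq^{n-1}.$$

The states are the integers modulo $n$, and $s^-=s-1$. Staying has reward 0. Moving from $s$ with target $t$ has normalized reward $c+\theta b\,w_{s-1-t}$, where the index is taken modulo $n$.

**Lemma 4.2.** *In Example 4.1, let $X=1-b+bq^{n-1}$ and $Y=a(1-q)-(1-\theta)b$, and suppose that $qY<X<Y$. At $v=w$, state 1 strictly prefers staying, and every other state strictly prefers moving. In every state, 0 is the unique best target against moving. The next PAI iterate is the rotation $(w_{s-1})_s$.*

The mechanism is as follows. State 0 has the lowest value because the maximizer stays there, so the minimizer targets it. In the same iteration, the maximizer stops staying in state 0, and its value jumps to the top. The evaluated minimizer is therefore helping its opponent. The resulting overestimate tempts the maximizer to stay in the next state, and the error travels around the ring forever.

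**Theorem 4.3.** *Let $0<\tau_2\le\tau_1\le1$ and $\gamma>\gamma_c$. There is a $(\tau_1,\tau_2)$-limited MG, with two actions for the maximizer, on which PAI fails robustly.*

Example 4.1 lets the minimizer affect rewards, which nature cannot do in an $L_1$ RMDP. The next theorem shows that the failure persists in that model, even when all states have the same budget.

**Theorem 4.4.**

*(a) If $\gamma\ge2/3$ and $h^{-2}<\xi\le2h^{-2}$, then PAI fails robustly on some $L_1$ RMDP with common budget $\xi$.*

*(b) For each integer $n$ with $2\le n\le h-3/2$, PAI fails robustly on some $L_1$ RMDP with $n+1$ states and a common budget $\xi\le5/(hn)$.*

In the RMDP of part (a), the robust and nominal optimal value functions coincide. The ambiguity has no effect on the optimal value, yet it prevents PAI from finding it.

## 5 PAI Converges below the Critical Discount Factor

We now show that Theorem 4.3 is sharp.

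**Theorem 5.1.** *On a $(\tau_1,\tau_2)$-limited MG or RMDP, every run of PAI satisfies*

$$\operatorname{sp}(v^k-v^\star)\le\frac{2\lambda^k}{1-\gamma}\operatorname{sp}(v^0-v^\star),\qquad\|v^{k+1}-v^\star\|_\infty\le a\operatorname{sp}(v^k-v^\star).$$

*In particular, PAI converges if $\gamma<\gamma_c$.*

*The rate is exact. For every $N$, some $(\tau_1,\tau_2)$-limited MG has a run with $\operatorname{sp}(v^k-v^\star)=\lambda^k$ for $0\le k\le N$.*

The main step is to find a quantity that a PAI step decreases. Norms of the residual do not work, even for MDPs. We combine the error with the *one-sided* residual that the weak player creates. Define

$$L(v)=\max(v^\star-v),\qquad U(v)=\max(v-v^\star),\qquad G(v)=\frac{\max(v-\mathfrak Tv)}{1-\gamma}.$$

These quantities may be negative. Set

$$E=L+U,\qquad F=L+G,\qquad\Phi=\kappa E+F,\qquad\kappa=\frac{\lambda-b-\rho}{\rho}\ge0,$$

so that $E(v)=\operatorname{sp}(v-v^\star)$.

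**Lemma 5.2.** *In a $(\tau_1,\tau_2)$-limited model, let $u$ be the value of a pair that is greedy at $v$, and let $\alpha\in[0,1]$. Then:*

1. $E(v)\le\Phi(v)\le2E(v)/(1-\gamma)$;
2. $\Phi(\mathfrak Tv)\le\gamma\,\Phi(v)$;
3. $-aE(v)\le u-v^\star\le bE(v)$;
4. $\Phi(v+\alpha(u-v))\le(1-\alpha+\alpha\lambda)\,\Phi(v)$.

Small counterexamples cannot reveal the threshold, because a weak adversary needs many states and long cycles.

**Proposition 5.3.** *PAI converges on every $(\tau_1,\tau_2)$-limited model with $Sb<1$. On every $(\tau_1,\tau_2)$-limited model, a nonconstant periodic run of PAI has period at least $1/b$.*

We can now answer the opening question. Let $\xi^\star(\gamma,S)$ be the supremum of all $\xi$ such that PAI converges on every $L_1$ RMDP with at most $S$ states and budgets at most $\xi$. Let $\xi^\star(\gamma)=\inf_S\xi^\star(\gamma,S)$.

**Corollary 5.4.** *For $\gamma\ge4/5$ and $S\ge3$,*

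$$(1-\gamma)^2\le\xi^\star(\gamma)\le\frac{(1-\gamma)^2}{\gamma^2},\qquad\frac{\gamma^2}{h\min\{S,h\}}\le\xi^\star(\gamma,S)\le\frac{15}{h\min\{S,h\}} .$$

Lemma 5.2 covers any mixture of damped steps and backups, so it also applies to the safeguarded algorithms. We recall RCPI with exact backups and parameter $m\in\{0,1,\dots,\infty\}$. At $v$, it computes the PAI value $u$. If $\gamma^{m-1}\psi(u)>\psi(v)$, it moves to $\mathfrak Tv$. Otherwise, it applies *recovery steps* $u\leftarrow\mathfrak Tu$ until $\psi(u)\le\gamma\psi(v)$, and then moves to $u$. Starting from $\psi(v^0)>\epsilon$, it reaches $\psi\le\epsilon$ and stops within

$$Z=\lceil\log(\psi(v^0)/\epsilon)/\log(1/\gamma)\rceil$$

iterations.

**Corollary 5.5.** *Consider a $(\tau_1,\tau_2)$-limited model, and let $m_0=\max\{0,\log\lambda/\log(1/\gamma)\}$. Then $m_0\le2\gamma\tau_2/(1-\gamma)^2$, and the following hold.*

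*(a) If $\gamma<\gamma_c$, damped PAI converges for all step sizes $\alpha_k\in[0,1]$ with $\sum_k\alpha_k=\infty$. In particular, FT converges if its step size is kept above a positive constant.*

*(b) PAI with $m$ backups after each evaluation converges whenever $\gamma^m\lambda<1$.*

*(c) For every $m$, including $m=\infty$, the total number of recovery steps of RCPI is at most*

$$1+(1+m_0)Z+\frac1{1-\gamma}\log\frac8{(1-\gamma)^3}.$$

The FT counterexample of Badger et al. (2026) is an MDP, so part (a) shows that the line search alone causes that failure. Part (b) weakens the condition of Winnicki and Srikant (2023) for exact evaluation. Part (c) complements the bound of $m$ recovery steps per iteration in Badger et al. (2026). Below the threshold, unlimited recovery costs about one extra backup per iteration, plus a term independent of $\epsilon$.

The cycles of Section 4 need evaluations that fall below the backup $\mathfrak Tv^k$, which the greedy step has already computed. This suggests a guard in the spirit of Bertsekas (2021). *Floored PAI* iterates

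$$v^{k+1}=\max\{v^{\pi,\sigma},\,\mathfrak Tv^k\}$$

elementwise, with $(\pi,\sigma)$ greedy at $v^k$. It needs no additional backup. On a maximizing MDP started from the value of a policy, it is ordinary policy iteration.

**Theorem 5.6.** *If $\gamma<1/(1+\tau_2)$, floored PAI converges on every $(\tau_1,\tau_2)$-limited model. If $\gamma>1/(1+\tau_2)$, it fails robustly on some $(\tau_2,\tau_2)$-limited MG.*

## 6 Numerical Values

The table evaluates our bounds for $L_1$ RMDPs with any number of states. The entries are rounded values of the formulas above, not experimental results.

| $\gamma$ | PAI converges for budgets up to | PAI can fail at budget | Floored PAI converges for budgets up to |
|---|---|---|---|
| 0.9 | $10^{-2}$ | $1.24\cdot10^{-2}$ | $1.11\cdot10^{-1}$ |
| 0.99 | $10^{-4}$ | $1.03\cdot10^{-4}$ | $1.01\cdot10^{-2}$ |
| 0.999 | $10^{-6}$ | $1.003\cdot10^{-6}$ | $1.001\cdot10^{-3}$ |

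The budget of 1 used by Badger et al. (2026) is far above these thresholds. Their PAI runs were therefore well outside the range in which convergence can be guaranteed.

## 7 Conclusion

Policy iteration tolerates an adversary only on the scale $(1-\gamma)^2$. For MGs, the boundary is exactly (1), and the worst-case rate is exactly (3). A floor on the evaluation gains a full factor of the horizon in tolerable ambiguity.

Three points remain open. We do not decide the boundary case $\gamma=\gamma_c$. For $L_1$ RMDPs, we determine the critical budget only up to the factor $\gamma^2$, and only up to a constant when the number of states is fixed. We also do not claim that Corollary 5.5 is sharp.

## A Additional Material for Section 4

In a stay–move game, we use the *normalized payoff* $(\mathfrak T_s^{\pi,\sigma}v-\gamma v_s)/(1-\gamma)$. It has the same saddle points as $\mathfrak T_s^{\pi,\sigma}v$. A vector $u$ equals $v^{\pi,\sigma}$ exactly when each $u_s$ equals the normalized payoff at $u$.

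The normalized payoff of staying is its normalized reward. The normalized payoff of moving, with target $t$ and normalized reward $\hat r$, is

$$\hat r+(a-b)(v_{s^-}-v_s)+b(v_t-v_s).\tag{5}$$

Compare the payoff of staying with the minimum of (5) over $t$. If staying is strictly better, every greedy pair stays. If it is strictly worse, every greedy pair moves and uses only minimizing targets. In a tie, either action together with a minimizing target is greedy.

### A.1 Proof of Lemma 4.2

Note that $0\le q<1$. The hypothesis $qY<X<Y$ gives $Y>0$ and $c\ge X>0$. Write $s=j+1$ with $0\le j<n$, where state $n$ is state 0.

*Targets.* At $v=w$, the minimizer minimizes $\theta w_{j-t}+w_t$ over $0\le t<n$. For $t\le j$,

$$w_{j-t}+w_t-w_j=(1-q^{j-t})(1-q^t)\ge0 .$$

For $t>j$, we have $w_t\ge w_j$. In both cases,

$$\theta w_{j-t}+w_t\ge\theta w_j+(1-\theta)w_t .$$

Since $w_t>0$ for $t\ne0$, the unique best target is $t=0$.

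*Actions.* For $j\le n-2$, the payoff (5) with target 0 is

$$c+\theta bw_j+(a-b)w_j-aw_{j+1}=X-q^jY .$$

This is negative for $j=0$ and positive for $j\ge1$. For $j=n-1$, the payoff is $c+(\theta b+a-b)w_{n-1}>0$. Staying has payoff 0, which proves the claimed preferences.

*Evaluation.* Let $u_s=w_{s-1}$. Then $u_1=0$, as staying requires. For $j\ge1$, the payoff (5) at $u$ in state $j+1$ is

$$c+\theta bw_j+(a-b)(w_{j-1}-w_j)+b(w_{n-1}-w_j)=1+q^{j-1}\big[q(a-\theta b)-(a-b)\big].$$

By the definition of $q$, the bracket equals $-q$. The payoff is therefore $w_j=u_{j+1}$, so $u$ is the value of the greedy pair. ∎

### A.2 Proof of Theorem 4.3

Use Example 4.1 with $(a,b)=\beta\,(h\tau_1,h\tau_2)$, where $\beta\le1$. Since $\gamma>\gamma_c$, there is $\beta_0<1$ at which $\sqrt{ab}+b=1$.

As $\theta\to1$ and $n\to\infty$, the quantities $q,X,Y$ tend to

$$\bar q=\frac{a-b}{1+a-b},\qquad\bar X=1-b,\qquad\bar Y=\frac a{1+a-b}.$$

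Moreover,

$$\bar Y-\bar X=\frac{ab-(1-b)^2}{1+a-b}.$$

At $\beta=\beta_0$, we have $\bar X=\bar Y>0$, and hence $\bar q\bar Y<\bar X$. For $\beta$ slightly above $\beta_0$, we therefore have $\bar q\bar Y<\bar X<\bar Y$. Fix such a $\beta$. Then choose $\theta$ close to 1 and $n$ large so that Lemma 4.2 applies.

The game is invariant under rotation, so PAI cycles through the rotations of $w$. All preferences are strict, so a neighborhood of $w$ enters this cycle in one step. No point of the cycle equals $v^\star$, because PAI maps $v^\star$ to itself. ∎

### A.3 Proof of Theorem 4.4

With a shared budget, the agent can nearly remove the ambiguity of an action by randomizing over many copies of it. The next lemma makes this precise.

Consider an $L_1$ RMDP with common budget $\xi\in(0,2]$. Each state has one action *move* and $K$ copies of an action *stay*, whose nominal transition is a self-loop. Let

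$$M_s(v)=r(s,\text{move})+\gamma\min_{p}p^{\mathsf T}v,\qquad N_s(v)=r(s,\text{stay})+\gamma v_s,$$

where the minimum is over distributions $p$ with $\|p-\bar p(s,\text{move})\|_1\le\xi$.

**Lemma A.1.** *Let $w^0,\dots,w^{n-1}$ be distinct vectors, with $n\ge2$ and indices taken modulo $n$. Suppose that for each $k$ and $s$, one of the following holds.*

*(i) $M_s(w^k)>N_s(w^k)$, the minimizer $p$ in $M_s(w^k)$ is unique, and $w^{k+1}_s=r(s,\text{move})+\gamma p^{\mathsf T}w^{k+1}$.*

*(ii) $M_s(w^k)<N_s(w^k)$, $w^k_s>\min w^k$, and $w_s^{k+1}=N_s(w^{k+1})$.*

*Then PAI fails robustly for all sufficiently large $K$.*

*Proof.* Choose disjoint closed balls $B_k$ around the $w^k$ on which the strict inequalities persist and the minimizers in (i) are unchanged. This is possible because a unique minimizer over a polytope is locally constant. Let $v\in B_k$, and let $x$ be the agent's strategy in state $s$ in a greedy pair. Write $x_0$ for the weight on moving. The implicit constants below depend on neither $K$ nor $v$.

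If nature spends its budget on moving, the payoff is $x_0M_s(v)+(1-x_0)N_s(v)$. In case (i), pure moving guarantees $M_s(v)$. Hence $x_0=1$, and nature responds with $p$.

In case (ii), the uniform mixture of the $K$ copies guarantees $N_s(v)-O(1/K)$, so $x$ does too. The payoff just computed then gives $x_0=O(1/K)$. If nature instead spends its budget on copy $i$, it can hold the payoff to

$$N_s(v)+O(x_0)-x_i\gamma\tfrac\xi2\,(v_s-\min v).$$

Thus $x_i=O(1/K)$ uniformly in $i$. For every choice of nature,

$$\|p_s(x,\sigma_s)-e_s\|_1\le2x_0+\xi\max_ix_i=O(1/K).$$

The reward is also within $O(1/K)$ of that of staying.

The value of any greedy pair is therefore $w^{k+1}+O(1/K)$, which lies in $B_{k+1}$ for large $K$. Successive iterates stay a fixed distance apart. Since $\|v^{k+1}-v^k\|_\infty\le\psi(v^k)/(1-\gamma)$, the residual is bounded away from zero. ∎

*Part (a).* The hypotheses give $\xi\le1/2$. For large $n$, define $z_0=1$ and

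$$z_j=\gamma(1-\xi)z_{j-1}+\tfrac{\gamma\xi}2z_{j-2}\quad(1\le j<n),\qquad z_{-1}:=z_{n-1}.$$

This system is a contraction that preserves $[0,1]^{n-1}$, so it has a unique solution there. We have $z_1<1$ and $z_j\ge\gamma(1-\xi)z_{j-1}>0$. Consequently, for $j\ge2$,

$$\frac{z_j}{z_{j-1}}\le\gamma(1-\xi)+\frac{\xi}{2(1-\xi)}<1 .$$

Thus $z_0>z_1>\dots>z_{n-1}$. As $n\to\infty$, we have $z_{n-1}\to0$ and $1-z_1\to D:=1-\gamma+\gamma\xi$.

The states are the integers modulo $n$. Staying has reward $-(1-\gamma)$. Moving has reward $r=\gamma\xi z_{n-1}/2$ and nominal transition $(1-\frac\xi2)e_{s-1}+\frac\xi2e_{s-2}$. Put $w^k_s=-z_{s-k}$. By symmetry, it suffices to check Lemma A.1 for $k=0$.

At $w^0$, nature's unique best response moves mass $\xi/2$ to state 0 from the highest-valued state in the nominal support. In state 1, this gives $e_0$. In every other state $s$, it gives

$$(1-\xi)e_{s-1}+\tfrac\xi2e_{s-2}+\tfrac\xi2e_0 .$$

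The evaluation equations for $w^1$ in the states $s\ne1$ are exactly the equations defining $z$. In state 1, the equation is $-1=-(1-\gamma)-\gamma$.

It remains to check the preferences at $w^0$. In state 0, $M_0\ge-\gamma>-1=N_0$. In state 1,

$$N_1-M_1=\gamma(1-z_1)-(1-\gamma)-r\ \longrightarrow\ \gamma D-(1-\gamma)=\gamma^2\xi-(1-\gamma)^2>0 .$$

For $2\le s<n$, we have $M_s=r-z_s-\gamma\xi/2$, and so

$$M_s-N_s\ge(1-\gamma)(1-z_1)-\frac{\gamma\xi}2\ \longrightarrow\ (1-\gamma)D-\frac{\gamma\xi}2>\frac{(1-\gamma)^2}\gamma-\frac{\gamma\xi}2\ge0 .$$

Lemma A.1 therefore applies for large $n$. The constant vector $r/(1-\gamma)$ is the optimal value function for every budget, as claimed after Theorem 4.4.

*Part (b).* In Example 4.1, take

$$\theta=0,\qquad q=1-\frac1n,\qquad b=\frac5{4n(1-q^{n-1})},\qquad a=n(q+b).$$

These values satisfy $q=(a-b)/(1+a)$. Since $q^{n-1}\le1/2$, we have $b\le5/(2n)$ and $b\le a\le n+3/2\le h$. Moreover, $Y=q$ and $X=1-5/(4n)$, so $qY<X<Y$. Lemma 4.2 applies.

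To obtain an RMDP, add a state $\top$ and let $\xi=2b/h\le5/(hn)$. In each ring state, keep the rewards, which do not depend on the target. Let the nominal transition of moving be the one with target $\top$. In state $\top$, both actions are nominal self-loops. Staying there has reward $-1$, and moving has reward

$$2-2\gamma(1-\xi/2)-\gamma\xi w_{n-1}/2 .$$

Let $w^k$ equal $w_{s-k}$ on the ring and 2 at $\top$.

At $w^k$, nature's unique best response to moving transfers mass $\xi/2=b/h$ from $\top$ to state $k$. On the ring, this reproduces target $k$, so Lemma 4.2 gives the hypotheses of Lemma A.1. At $\top$, the evaluation equation holds by the choice of reward, and $M_\top\ge1>2\gamma-1=N_\top$. Lemma A.1 completes the proof. ∎

## B Additional Material for Section 5

### B.1 Proof of Lemma 5.2

We first bound the error made by freezing a greedy pair.

**Lemma B.1.** *If $(\pi,\sigma)$ is greedy at $v$, then for every $w$,*

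$$-\gamma\tau_2\operatorname{sp}(w-v)\le\mathfrak Tw-\mathfrak T^{\pi,\sigma}w\le\gamma\tau_1\operatorname{sp}(w-v).$$

*Proof.* For any $\sigma'$,

$$\mathfrak T_s^{\pi,\sigma'}w-\mathfrak T_s^{\pi,\sigma}w=\big(\mathfrak T_s^{\pi,\sigma'}v-\mathfrak T_s^{\pi,\sigma}v\big)+\gamma\big(p_s(\pi_s,\sigma'_s)-p_s(\pi_s,\sigma_s)\big)^{\mathsf T}(w-v).$$

The first term is nonnegative by greediness. The second is at least $-\gamma\tau_2\operatorname{sp}(w-v)$. The lower bound follows because $\mathfrak T_sw\ge\min_{\sigma'}\mathfrak T_s^{\pi,\sigma'}w$. The upper bound is symmetric. ∎

Below, $L,U,G,E,F$ without an argument are evaluated at $v$. Let $P$ be the transition matrix of the greedy pair $(\pi,\sigma)$, and let $d=u-v$. We use the fact that $(1-\gamma)(I-\gamma P)^{-1}$ is a stochastic matrix.

*Claim 1.* By (2), $U\le(1-\gamma)G+\gamma U$ and $(1-\gamma)G\le U+\gamma L$. These give

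$$E\le F\le E/(1-\gamma).$$

The equation $\chi(\lambda)=0$ reads $\kappa(\lambda-b)=b^2$. Since $\kappa\rho\le\lambda-b$, we get

$$\kappa^2\rho\le b^2.\tag{6}$$

As $\rho\ge b/(1+b)$, this yields $\kappa\le1+b\le1/(1-\gamma)$. The claim follows.

*Claim 2.* By (2), applying $\mathfrak T$ gives $L(\mathfrak Tv)\le\gamma L$, $U(\mathfrak Tv)\le\gamma U$, and $G(\mathfrak Tv)\le\gamma G$.

*Claim 3.* We have

$$u-v^\star=(I-\gamma P)^{-1}(\mathfrak T^{\pi,\sigma}v^\star-\mathfrak Tv^\star).$$

Apply Lemma B.1 with $w=v^\star$.

*Claim 4.* From $d=(I-\gamma P)^{-1}(\mathfrak Tv-v)$, we obtain

$$-d\le G.\tag{7}$$

Also $\max d\le U(u)+L\le bE+L$ by Claim 3. Hence

$$\operatorname{sp}(d)\le bE+F.\tag{8}$$

Next we bound $L(u)$. Let $\pi^\star$ be the maximizer's policy in a pair that is greedy at $v^\star$. Fix $s$, and let $(r,p)$ and $(r',p')$ be the reward and transition distribution of $(\pi_s,\sigma_s)$ and $(\pi^\star_s,\sigma_s)$. Then

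$$v_s^\star\le r'+\gamma p'^{\mathsf T}v^\star,\qquad r'+\gamma p'^{\mathsf T}v\le r+\gamma p^{\mathsf T}v,\qquad u_s=r+\gamma p^{\mathsf T}u .$$

Combining these gives

$$v^\star_s-u_s\le\gamma p'^{\mathsf T}(v^\star-v)+\gamma p^{\mathsf T}(v-u).$$

The distributions $p$ and $p'$ share mass at least $1-\tau_1$. We can therefore write $p=(1-\tau_1)\mu+\tau_1\nu$ and $p'=(1-\tau_1)\mu+\tau_1\nu'$ with distributions $\mu,\nu,\nu'$. By (7),

$$v_s^\star-u_s\le\gamma(1-\tau_1)\,\mu^{\mathsf T}(v^\star-u)+\gamma\tau_1(L+G)\le\gamma(1-\tau_1)L(u)+\gamma\tau_1F .$$

Maximizing over $s$ and rearranging gives

$$L(u)\le\frac{\gamma\tau_1}{1-\gamma+\gamma\tau_1}F=\rho F.\tag{9}$$

Now let $w=v+\alpha d$. Since $\mathfrak T^{\pi,\sigma}$ is affine, $w-\mathfrak T^{\pi,\sigma}w=(1-\alpha)(v-\mathfrak Tv)$. Lemma B.1 gives

$$G(w)\le(1-\alpha)G+\alpha b\operatorname{sp}(d).\tag{10}$$

The functions $L$ and $U$ are convex. Claim 3 and (8)–(10) therefore yield

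$$\begin{pmatrix}E(w)\\F(w)\end{pmatrix}\le\left[(1-\alpha)I+\alpha\begin{pmatrix}b&\rho\\b^2&b+\rho\end{pmatrix}\right]\begin{pmatrix}E\\F\end{pmatrix}.$$

The nonnegative row vector $(\kappa,1)$ is a left eigenvector of the $2\times2$ matrix, with eigenvalue $\lambda$. Indeed, $\kappa b+b^2=\lambda\kappa$ and $\kappa\rho+b+\rho=\lambda$. Multiplying by this vector proves the claim. ∎

### B.2 Proof of Theorem 5.1

The upper bounds follow from Lemma 5.2 with $\alpha=1$. Convergence follows from (4).

For exactness, put

$$q=\frac{(a-b)\lambda}{(1+a)\lambda-b}.$$

Since $\lambda\ge b+\rho$, we have $0\le q\le\lambda$. The equation $\chi(\lambda)=0$ is equivalent to

$$a(1-q)=\lambda-b,\tag{11}$$

so $q<1$. Let $z_j=q^j$ for $j\ge0$ and $z_j=0$ for $j<0$.

Consider the stay–move game on the states $-1,0,\dots,N$, with $s^-=\max\{s-1,-1\}$. Staying in $s$ has normalized reward $-(\lambda-b)\lambda^{s-1}<0$. Moving with target $t$ has normalized reward $b\lambda^t(1-z_{s^--t})\ge0$, which is zero for $t=s^-$. Hence $v^\star=0$.

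We show that

$$v^k_s=b\lambda^{k-1}-\lambda^kz_{s-k},\qquad0\le k\le N,$$

is a run of PAI. It has $\operatorname{sp}(v^k)=\lambda^k$. Fix $k<N$ and a state $s$, and write $j=s^-$.

*Targets.* Target $k$ minimizes (5) at $v^k$ provided that, for all $t$,

$$\lambda^t(1-z_{j-t})\ge\lambda^k(z_{t-k}-z_{j-k}).$$

For $t<k$, the right side is nonpositive. For $t\ge k$, we have $z_{j-k}\ge q^{t-k}z_{j-t}$. The right side is then at most $\lambda^kq^{t-k}(1-z_{j-t})$, and $q\le\lambda$ gives the inequality.

*Actions.* With target $k$, the payoff (5) equals $a\lambda^k(z_{s-k}-z_{j-k})$. For $s\le k$, this is nonnegative, so moving is optimal. For $s\ge k+1$, by (11) it equals

$$-(\lambda-b)\lambda^kq^{s-1-k}\ge-(\lambda-b)\lambda^{s-1},$$

with equality at $s=k+1$. Staying in state $k+1$, moving elsewhere, and targeting $k$ is therefore a greedy pair.

*Evaluation.* In state $k+1$, the value $v^{k+1}_{k+1}=-(\lambda-b)\lambda^k$ is the normalized reward of staying. In any other state, the payoff (5) at $v^{k+1}$, minus $v_s^{k+1}$, equals

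$$\lambda^k\big[(1+a)\lambda z_{s-k-1}-bz_{j-k}-(a-b)\lambda z_{j-k-1}\big].$$

For $s\le k$, every term vanishes. For $s\ge k+2$, the bracket vanishes by the definition of $q$. Thus $v^{k+1}$ is the value of the pair. ∎

### B.3 Proof of Proposition 5.3

Let $d^k=v^{k+1}-v^k$ and $\eta_k=\operatorname{sp}(d^k)$. By (7) and by (10) with $\alpha=1$,

$$\min d^k\ge-b\,\eta_{k-1}\qquad(k\ge1).\tag{12}$$

Hence

$$\sum_sd^k_s\ge\eta_k+S\min d^k\ge\eta_k-Sb\,\eta_{k-1}.$$

Summing over $k=1,\dots,K$ gives

$$(1-Sb)\sum_{k=1}^K\eta_k\le\sum_s(v_s^{K+1}-v^1_s)+Sb\,\eta_0 .$$

The right side is bounded, because values of policies are bounded. If $Sb<1$, then $\eta_k\to0$. Lemma B.1 gives $\psi(v^{k+1})\le\gamma\eta_k\to0$, so $v^k\to v^\star$.

Now consider a nonconstant run with period $n$, and let $\eta=\max_k\eta_k$. We have $\eta>0$, since otherwise all residuals would vanish. By (12), every increment in every state is at least $-b\eta$. Some increment in some state is at least $(1-b)\eta$. The increments of that state sum to zero over a period, so $(1-nb)\eta\le0$. ∎

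### B.4 Proof of Corollary 5.4

For $\tau_1=1$ and $\tau_2=(1-\gamma)^2$, we have

$$\gamma/\gamma_c=1-(1-\gamma)^3<1 .$$

Theorem 5.1 gives $\xi^\star(\gamma)\ge(1-\gamma)^2=\gamma^2/h^2$. Theorem 4.4(a) gives $\xi^\star(\gamma)\le h^{-2}$.

Proposition 5.3 gives $\xi^\star(\gamma,S)\ge1/(hS)$. Together with the previous lower bound, this proves the lower bound on $\xi^\star(\gamma,S)$. For the upper bound, apply Theorem 4.4(b) with $n=\min\{S-1,\lfloor h-3/2\rfloor\}$. Since $h\ge4$ and $S\ge3$, we have $n\ge2$ and $n\ge\min\{S,h\}/3$. ∎

### B.5 Proof of Corollary 5.5

By (6) and $\rho\le\gamma$,

$$\lambda=b+\rho+\kappa\rho\le\gamma+2b .$$

Hence $\log\lambda\le2b$. Since $\log(1/\gamma)\ge1-\gamma$, the bound on $m_0$ follows.

*(a)* Let $u^k$ be the evaluation computed at $v^k$. Lemma 5.2 gives $\Phi(v^k)\to0$, and then $u^k\to v^\star$. Moreover,

$$\|v^{k+1}-v^\star\|_\infty\le(1-\alpha_k)\|v^k-v^\star\|_\infty+\alpha_k\|u^k-v^\star\|_\infty .$$

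Since $\sum_k\alpha_k=\infty$, it follows that $v^k\to v^\star$.

*(b)* Each iteration multiplies $\Phi$ by at most $\gamma^m\lambda<1$. Claim 3 of Lemma 5.2 and (2) then give convergence.

*(c)* Suppose that there are $R\ge1$ recovery steps. Let the last one occur in iteration $k\le Z$, and let it be applied to $\mathfrak T^lu$, where $u$ is that iteration's evaluation.

An accepted evaluation multiplies $\Phi$ by at most $\lambda\le\gamma^{-m_0}$. Every backup multiplies it by at most $\gamma$. Therefore

$$\Phi(v^{k-1})\le\gamma^{R-l-1-m_0(k-1)}\,\Phi(v^0),\qquad\Phi(v^0)\le\frac{4\psi(v^0)}{(1-\gamma)^2}.$$

The last recovery step is taken only because $\psi(\mathfrak T^lu)>\gamma\psi(v^{k-1})>\gamma\epsilon$. On the other hand,

$$\psi(\mathfrak T^lu)\le2\gamma^l\|u-v^\star\|_\infty\le2h\gamma^l\,\Phi(v^{k-1}).$$

Combining these inequalities gives

$$\gamma^{-(R-1-m_0(k-1))}<\frac8{(1-\gamma)^3}\cdot\frac{\psi(v^0)}\epsilon .$$

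Taking logarithms proves the bound. ∎

### B.6 Proof of Theorem 5.6

The condition $\gamma<1/(1+\tau_2)$ is equivalent to $b<1$. Let $L_k$ and $U_k$ be the positive parts of $L(v^k)$ and $U(v^k)$. Since $v^{k+1}\ge\mathfrak Tv^k$, inequality (2) gives $L_{k+1}\le\gamma L_k$. By (2) and Claim 3 of Lemma 5.2,

$$U_{k+1}\le\max\{\gamma,b\}\,U_k+bL_k .$$

Both sequences tend to zero when $b<1$.

For $b>1$, choose $n$ with $b(1-\gamma^{n-1})>1$. Consider the stay–move game with $a=b$ on the integers modulo $n$, with $s^-=s-1$. Staying has reward 0. Only two targets are available in state $s$. Target $s-1$ has normalized reward 0, and target $s$ has normalized reward 1. The worst-case normalized payoff of moving is

$$\min\{b(v_{s-1}-v_s),\,1\}.$$

Let $v_{-j}=\gamma^j$ for $0\le j<n$. In each state $s\ne1$, we have $v_{s-1}<v_s$, so the maximizer stays. The evaluation there is 0, and the floor is $\gamma v_s>0$.

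In state 1, we have $b(v_0-v_1)>1$, so the maximizer moves and the minimizer targets state 1. The evaluation there is 1, and the floor is $1-\gamma+\gamma^n<1$. The next iterate is thus the rotation of $v$ by one state.

All these inequalities are strict. Near $v$, the update sets coordinate 1 to 1 and multiplies the other coordinates by $\gamma$. It is a contraction there, so a neighborhood of $v$ converges to the cycle. The cycle does not contain $v^\star=0$. ∎
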